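# A One-Inequality Proof of Corrected Error Bounds for a Manipulation-Based Inference Attack

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the main theorem of Xu, He, Fang, He, and Peng on inference attacks in distributed optimization. It bounds the change in objective value, the step length, and the distance to the local minimizer of a manipulated agent. We show that all three bounds are false as printed. They are corrected by retaining the history of step sizes and errors and by restoring a square root. We prove a stronger form of the corrected theorem from one inequality, obtained by completing a square. As in the original, the objective is strongly convex with an $L$-Lipschitz gradient, and the step sizes are at most $3/(4L)$. They need not be monotone. For step sizes $1/t$ and sufficiently fast decay of the errors, we also correct the convergence rates.**

## I. Introduction

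In distributed gradient descent (DGD) [2], agents minimize a sum of private objectives by exchanging their states. These messages can reveal local gradients [3], and a single dishonest agent can use them to steer the network [4].

Xu *et al.* [1] combine the two threats. Their attacker approximately cancels the consensus term of a critical agent, which then performs inexact gradient descent on its own objective. Their main result, [1, Theorem 3], gives three error bounds for this process. Its proof, patterned on So and Zhou [5], bounds the step by the decrease in value, the distance by the step, and the optimality gap by the distance. It then solves the resulting recursion and reuses the first two estimates.

Shorter arguments are known for the optimality gap. Friedlander and Schmidt [6, Lemma 2.1] combine the descent lemma with Polyak's gradient inequality [7] at step size $1/L$. Li *et al.* [8, Lemmas 2 and 5] allow other step sizes and retain a multiple of the squared step length. Our proof is a variant of these arguments. It completes a different square, so that the step length carries the weight $L/2$ throughout the range of step sizes in [1].

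The printed statement of [1, Theorem 3] cannot be proved, because it fails on actual runs of the attack. What we prove is its corrected form, with no added hypothesis. This paper makes three contributions.

- We derive the three corrected bounds, with smaller right-hand sides, from one three-line inequality (Theorem 1 and Corollary 1).
- We give the convergence rates for step sizes $1/t$ and errors $\mathcal O(t^{-p})$ with $p>1+\zeta$, where $\zeta$ is the strong convexity constant (Proposition 1).
- We refute the printed bounds on a five-agent network and show that neither correction suffices alone.

Sec. II sets up the model, and Sec. III contains the statements and proofs. Sec. IV gives the counterexamples, and Sec. V concludes.

## II. Problem Formulation And Preliminaries

### A. Problem Formulation

Each agent $i$ of a connected undirected graph holds an objective $f_i:\mathbb R^n\to\mathbb R$. An adversarial agent $m$ seeks the minimizer $x_c^*$ of the objective of its neighbor $c$. We keep the assumptions of [1].

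**Assumption 1.** *Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *Each $f_i$ is strongly convex with constant $\zeta>0$.*

For all $x,y$, these give

$$\frac{\zeta}{2}\|y-x\|^2\le f_c(y)-f_c(x)-\nabla f_c(x)^T(y-x)\le\frac L2\|y-x\|^2. \tag{1}$$

The left inequality is strong convexity, and the right one follows by integrating the gradient along the segment. In particular, $\zeta\le L$. The left inequality, based first at $x_c^*$ and then at $x$, yields

$$\frac\zeta2\|x-x_c^*\|^2\le f_c(x)-f_c(x_c^*)\le\max_{u}\Big\{\nabla f_c(x)^Tu-\frac\zeta2\|u\|^2\Big\}=\frac{\|\nabla f_c(x)\|^2}{2\zeta}. \tag{2}$$

### B. Distributed Gradient Descent

Let $\mathcal N_i$ consist of agent $i$ and its neighbors. Given doubly stochastic weights $w_{ij}$, positive exactly when $j\in\mathcal N_i$, and step sizes $\alpha^t>0$, DGD is

$$x_i^{t+1}=\sum_{j\in\mathcal N_i}w_{ij}x_j^t-\alpha^t\nabla f_i(x_i^t). \tag{3}$$

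We include $i$ in $\mathcal N_i$ so that the weights in (3) sum to one. Throughout, we write

$$\Delta_t\triangleq f_c(x_c^t)-f_c(x_c^*),\qquad s^t\triangleq x_c^{t+1}-x_c^t,\qquad \kappa\triangleq\Delta_0.$$

## III. Attack with Partial Information on $\mathcal N_c$

### A. The Algorithm and Its Claimed Bounds

Agent $m$ observes the states in $\mathcal A\triangleq(\mathcal N_c\cap\mathcal N_m)\setminus\{m\}$, but not those in $\mathcal B\triangleq\mathcal N_c\setminus(\mathcal A\cup\{m\})$. Let $\bar x_{\mathcal A}^t$ be the average state in $\mathcal A$. In [1, Algorithm 2], all agents follow (3), except that the message from $m$ to $c$ is replaced by

$$\widehat x_m^t=\frac1{w_{cm}}\Big(x_c^t-\sum_{j\in\mathcal A}w_{cj}x_j^t-\sum_{j\in\mathcal B}w_{cj}\bar x_{\mathcal A}^t\Big).$$

Substitution into (3) gives

$$s^t=\epsilon^t-\alpha^t\nabla f_c(x_c^t),\qquad \epsilon^t\triangleq\sum_{j\in\mathcal B}w_{cj}(x_j^t-\bar x_{\mathcal A}^t). \tag{4}$$

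With full information, $\mathcal B$ is empty and $\epsilon^t=0$.

The quantities used in [1] are

$$\eta_t\triangleq1-\frac{(\zeta\alpha^t)^2}{2},\qquad r_t\triangleq\Big[\frac1{\alpha^t(1-L\alpha^t)(\zeta\alpha^t)^2}+L\Big]\|\epsilon^t\|^2,$$

$$g_t\triangleq(1+\eta_0)\eta_0^t\kappa+(r_t+r_{t-1})\frac{1-\eta_0^{t-1}}{1-\eta_0}+r_t\eta_0^t.$$

Since $r_{-1}$ is undefined, we consider $g_t$ only for $t\ge1$. We also abbreviate

$$Q_t(\gamma)\triangleq\frac{2\gamma}{L}+\frac{\|\epsilon^t\|^2}{2L\alpha^t(1-L\alpha^t)}.$$

For non-increasing $\alpha^t<\min\{3/(4L),\sqrt2/\zeta\}$, [1, Theorem 3] asserts that

$$|\Delta_{t+1}-\Delta_t|\le g_t,\qquad \|s^t\|\le Q_t(g_t),\qquad \|x_c^t-x_c^*\|\le\frac{Q_t(g_t)+\|\epsilon^t\|}{\zeta\alpha^t}. \tag{5}$$

Two corrections are needed. First, the recursion [1, (19)] bounds $|\Delta_{t+1}-\Delta_t|$ by

$$\bar g_t\triangleq G_t+G_{t+1},\qquad\text{where}\quad G_0\triangleq\kappa,\quad G_{t+1}\triangleq\eta_tG_t+r_t.$$

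To pass from $\bar g_t$ to $g_t$, the proof in [1] replaces each $\eta_k$ by $\eta_0$, although $\eta_k\ge\eta_0$. It also replaces earlier values $r_k$ by the latest one and omits a term of a geometric sum.

Second, that proof estimates $\|s^t\|^2$ but uses the estimate for $\|s^t\|$. The corrected statement is therefore

$$|\Delta_{t+1}-\Delta_t|\le\gamma,\qquad \|s^t\|\le\sqrt{Q_t(\gamma)},\qquad \|x_c^t-x_c^*\|\le\frac{\sqrt{Q_t(\gamma)}+\|\epsilon^t\|}{\zeta\alpha^t}, \tag{6}$$

with $\gamma=\bar g_t$.

### B. Convergence Analysis

The idea is to estimate the new optimality gap and the squared step length together.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x_c^t$ follow (4) with $0<\alpha^t\le3/(4L)$. Define*

$$E_0\triangleq\kappa,\qquad E_{t+1}\triangleq\Big(1-\frac{3\zeta\alpha^t}{8}\Big)E_t+\frac{7\|\epsilon^t\|^2}{4\alpha^t},\qquad h_t\triangleq\max\{E_t,E_{t+1}\}.$$

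*Then every $t\ge0$ satisfies*

$$|\Delta_{t+1}-\Delta_t|\le h_t,\qquad \|s^t\|^2\le\frac{2h_t}{L},\qquad \|x_c^t-x_c^*\|^2\le\frac{2h_t}{\zeta}. \tag{7}$$

*Proof.* Put $v=\nabla f_c(x_c^t)$ and drop the superscript $t$, so that $s=\epsilon-\alpha v$. Then

$$\begin{aligned}
\Delta_{t+1}+\frac L2\|s\|^2
&\le\Delta_t+v^Ts+\frac3{4\alpha}\|s\|^2\\
&=\Delta_t-\frac{3\alpha}{16}\|v\|^2+\frac{7\|\epsilon\|^2}{4\alpha}-\frac{\|\alpha v+4\epsilon\|^2}{16\alpha}\\
&\le\Big(1-\frac{3\zeta\alpha}{8}\Big)\Delta_t+\frac{7\|\epsilon\|^2}{4\alpha}.
\end{aligned} \tag{8}$$

The first line uses (1) and $L\le3/(4\alpha)$. The last uses $\|v\|^2\ge2\zeta\Delta_t$ from (2).

By induction, $0\le\Delta_t\le E_t$ and $\frac L2\|s^t\|^2\le E_{t+1}$. These give the first two bounds, and the left inequality in (2) gives the third. □

The corrected theorem now follows by comparing coefficients. The same comparison identifies cases in which the printed $g_t$ is valid.

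**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(i) The bounds (6) hold with $\gamma=\bar g_t$ for every $t\ge0$.*

*(ii) Let $t\ge1$, and suppose that $\alpha^k\ge\frac43\zeta(\alpha^0)^2$ and $r_k\le r_t$ for all $k\le t$. Then (6) holds with $\gamma=g_t$.*

*Proof.* Since $\zeta L(\alpha^t)^2\le1$, (7) implies (6) for every $\gamma\ge h_t$. From $\zeta\alpha^t\le L\alpha^t\le\frac34$ we get $(1-L\alpha^t)(\zeta\alpha^t)^2\le\frac14\cdot\frac34$, and

$$1-\frac{3\zeta\alpha^t}{8}\le\eta_t,\qquad \frac{7\|\epsilon^t\|^2}{4\alpha^t}\le\frac{16\|\epsilon^t\|^2}{9\alpha^t}\le\frac{r_t}{3}.$$

Hence $E_t\le G_t$ for all $t$, so $h_t\le\bar g_t$. This proves (i).

In case (ii), $E_{k+1}\le\eta_0E_k+r_t/3$ for all $k\le t$. Let $S=\sum_{k=0}^t\eta_0^k$. Since $S\ge1+\eta_0\ge3/2$, we have $\eta_0^{t-1}\le1\le2S/3$. Therefore

$$h_t\le\eta_0^t\kappa+\frac{r_tS}{3}\le\eta_0^t\kappa+r_t(S-\eta_0^{t-1})\le g_t.\qquad\square$$

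Part (ii) covers constant step sizes with non-decreasing error norms, where the replacements of $\eta_k$ and $r_k$ made in [1] are legitimate. If also $Q_t(g_t)\ge1$, it gives all of (5) verbatim.

**Remark 1.** One measure of the simplicity of such a proof is the number of inequalities invoked and squares discarded [9]. To reach its recursion and step bound, [1] uses three curvature inequalities, two Cauchy–Schwarz estimates, and two Young-type estimates. Inequality (8) delivers both from two curvature inequalities and one completed square. The intermediate estimates [1, (17) and (18)] are not needed.

**Remark 2.** The closest earlier inequality that we know is [8, Lemma 5]. In our notation, it reads

$$\Delta_{t+1}+\Big(\frac1{2\alpha}-\frac L2\Big)\|s\|^2\le(1-\zeta\alpha)\Delta_t+\frac{\|\epsilon\|^2}{2\alpha}.$$

For the gap alone, it has better constants than (8) and an equally short proof, so we claim no simplification there. Its weight on $\|s\|^2$, however, is below $L/2$ when $\alpha>1/(2L)$ and falls to $L/6$ at $\alpha=3/(4L)$. The square chosen in (8) gives the step bound in (6) over the whole range without a separate estimate.

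### C. Rates for Decaying Step Sizes

The rates in [1, Corollary 1] rest on (5) and also fail, as Sec. IV shows. The next result replaces them. It is independent of Theorem 1 and uses a recursion of the type studied by Chung [10].

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $x_c^t$ follow (4) with $\alpha^t=1/t$ for $t\ge1$. If $\|\epsilon^t\|=\mathcal O(t^{-p})$ for some $p>1+\zeta$, then*

$$|\Delta_{t+1}-\Delta_t|=\mathcal O(t^{-1-2\zeta}),\qquad \|s^t\|=\mathcal O(t^{-1-\zeta}),\qquad \|x_c^t-x_c^*\|=\mathcal O(t^{-\zeta}).$$

*Proof.* Let $v=\nabla f_c(x_c^t)$ and $\delta_t=t^{-2}+t^{\zeta-p}$. The sequence $\delta_t$ is summable and is $o(1/t)$. Insert (4) into the upper bound in (1), and use

$$\|s^t\|^2\le\frac{2\|v\|^2}{t^2}+2\|\epsilon^t\|^2,\qquad 2v^T\epsilon^t\le t^{\zeta-p}\|v\|^2+t^{p-\zeta}\|\epsilon^t\|^2.$$

For a constant $C$ and all large $t$, this and (2) give

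$$\begin{aligned}
\Delta_{t+1}&\le\Delta_t-\Big(\frac1t-C\delta_t\Big)\|v\|^2+C\delta_tt^{-2\zeta}\\
&\le\Big(1-\frac{2\zeta}t+2\zeta C\delta_t\Big)\Delta_t+C\delta_tt^{-2\zeta}.
\end{aligned}$$

Set $u_t=1+t^{2\zeta}\Delta_t$. Since $(1+1/t)^{2\zeta}(1-2\zeta/t)\le1$, we have $u_{t+1}\le(1+C'\delta_t)u_t$ for a constant $C'$ and all large $t$. Thus $u_t$ is bounded, and (2) gives the distance bound.

Assumption 1 then gives $\|v\|=\mathcal O(t^{-\zeta})$, so (4) gives the step bound. Finally, $|\Delta_{t+1}-\Delta_t|\le\|v\|\|s^t\|+\frac L2\|s^t\|^2$ by (1). □

Proposition 1 applies under the hypotheses of [1, Corollary 1]. There, $\alpha^0=1<3/(4L)$ forces $\zeta<3/4$. The diameter of the states in $\mathcal N_c$ is assumed to be $\mathcal O(t^{-p})$ with $p>2$, and it bounds $\|\epsilon^t\|$ by (4).

## IV. Counterexamples

Consider the network formed by two triangles, $\{c,m,a\}$ and $\{c,b,b'\}$. Then $\mathcal A=\{c,a\}$ and $\mathcal B=\{b,b'\}$. We use the lazy Metropolis weights of [1]. Edges at $c$ have weight $1/8$, and the other two edges have weight $1/4$. The self-weight is $1/2$ at $c$ and $5/8$ elsewhere.

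In the first three examples, $f_i(x)=x^2/2$ on $\mathbb R$ for every $i$, and $L=\zeta=1$. All hypotheses of [1, Theorem 3] hold.

• *Earlier step sizes cannot be ignored*

Let $\alpha^t=1/(t+2)$, and start all agents at $1$. Their states remain equal, so

$$\epsilon^t=0,\qquad x_c^t=\frac1{t+1},\qquad g_t=\frac{15}{16}\Big(\frac78\Big)^t.$$

The left-hand sides of (5) have exact orders $t^{-3}$, $t^{-2}$, and $t^{-1}$, whereas the right-hand sides decay exponentially. All three bounds fail for large $t$, even with the square roots restored.

• *Earlier errors cannot be ignored*

Let $\alpha^t=1/2$. Start $b$ and $b'$ at $1$ and the other agents at $0$. By symmetry, we may write $y^t=x_m^t=x_a^t$ and $z^t=x_b^t=x_{b'}^t$. The updates become

$$y^{t+1}=\frac{3y^t+x_c^t}{8},\qquad z^{t+1}=\frac{3z^t+x_c^t}{8},\qquad x_c^{t+1}=\frac{x_c^t}{2}+\epsilon^t,$$

where $\epsilon^t=(2z^t-y^t-x_c^t)/8$. Substitution gives $\epsilon^{t+1}=\epsilon^t/4$, and hence

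$$\epsilon^t=4^{-t-1},\qquad x_c^t=2^{-t}-4^{-t}.$$

Since $\kappa=0$, both $g_t$ and $Q_t(g_t)$ are $\mathcal O(16^{-t})$. The left-hand sides of (5) have exact orders $4^{-t}$, $2^{-t}$, and $2^{-t}$. Again all three bounds fail for large $t$, with or without the square roots.

• *The square root cannot be omitted*

Let $\alpha^t=1/2$, and start all agents at $\theta>0$. Then $\epsilon^t=0$, $|s^1|=\theta/4$, and $|x_c^1-x_c^*|=\theta/2$, while $g_1=\bar g_1=\frac{105}{128}\theta^2$. For small $\theta$, the last two bounds in (5) fail at $t=1$, even with $\bar g_1$ in place of $g_1$.

• *The rates of Proposition 1 are attained*

Let $f_i(x)=\zeta x^2/2$ with $L=\zeta<3/4$. Take $\alpha^0=1$ and $\alpha^t=1/t$ for $t\ge1$, and start all agents at $1$. The states remain equal, so the hypotheses of [1, Corollary 1] hold for every $p>2$. That corollary would make all three quantities decay faster than any power of $t$. However,

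$$x_c^t=(1-\zeta)\prod_{k=1}^{t-1}\Big(1-\frac\zeta k\Big)=\Theta(t^{-\zeta}),\qquad s^t=-\frac{\zeta x_c^t}{t},$$

so all three have exactly the orders given in Proposition 1.

## V. Conclusion

The three bounds of [1, Theorem 3] fail as printed. Their corrected forms hold under the original hypotheses, without monotonicity of the step sizes, and follow from the single inequality (8). Under the hypotheses of [1, Corollary 1], the attack still reveals $x_c^*$, at the worst-case rate $t^{-\zeta}$. As in [1], this rate assumes that the errors decay. We have not addressed which networks and objectives guarantee that decay.
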